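\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gain}{gain}

\title{Towards Simpler Fair Clustering: Rounding and Refilling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Closest fair clustering asks for the smallest change to a given clustering after which every cluster contains the protected groups in their global proportions. Chakraborty, Chatterjee, Das, Nguyen and Nobahari [COLT'25] introduced it as the key step towards fair consensus clustering. For two groups they obtained a $17$-approximation when the group ratio is an integer and a $33$-approximation in general, through two stages and a long case analysis.

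We give a one-stage algorithm with a proof of about a page. It rounds the size of each cluster to an adjacent feasible size, keeps the points that fit, and fills the vacancies arbitrarily. It is deterministic, runs in linear time, and is a $5$-approximation for any number of groups in any proportions. A $7$-approximation for fair consensus clustering follows. We also give short proofs that the problem can be solved exactly for two equal groups and is \texttt{NP}-hard for two unequal groups.
\end{abstract}

\section{Introduction}

When a clustering of people is used to make decisions about them, it matters how protected groups are spread over the clusters. Chierichetti et al.~\cite{CKLV17} formalized this concern by coloring each point according to its group and constraining the colors within each cluster. In the exact form of their requirement, a clustering is \emph{fair} if each cluster has the same color proportions as the whole population.

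In \emph{consensus clustering}, several clusterings of one point set are to be summarized by a single one, and the distance between two clusterings is the number of pairs on which they disagree (see, e.g.,~\cite{ACN08}). Chakraborty, Chatterjee, Das, Nguyen and Nobahari~\cite{CCDNN25} asked for a summary that is also fair. They reduced this task to \emph{closest fair clustering}, the problem of finding a fair clustering nearest to one given clustering. Their main theorem is a constant-factor approximation for the latter problem with two colors. It runs in $O(n\log n)$ time, with factor $17$ for the ratio $p:1$ and factor $33$ for the ratio $p:q$.

Their proof first makes the color counts of every cluster divisible by $p$ and $q$, and then corrects the proportions. The first stage separates clusters that should give up points from clusters that should receive them, and is analyzed by cases according to which kind runs out first in each color. The later proofs that we know of keep this two-stage plan~\cite{CCDN26a,Cha26}. In particular, it yields the factor $O(k^{3.81})$ for $k$ colors in~\cite{CCDN26a}. The consensus algorithms of~\cite{CCDN26b} use the factors $17$ and $33$ as a black box. In this paper, we show that a single rounding step can replace both stages.

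\subsection{Our Contribution}

\paragraph{Closest Fair Clustering.}
We start with two groups of equal size, where we reprove~\cite[Theorem~1]{CCDNN25}. One inequality takes the place of four successive transformations of an optimal solution, and no sorting is needed (Appendix~\ref{sec:equal}).

\begin{restatable}{theorem}{thmequal}\label{thm:equal}
Given a clustering of $n$ points, half of them red and half blue, a closest fair clustering can be computed in $O(n)$ time.
\end{restatable}

Our main result is a short proof of the next theorem (Appendix~\ref{sec:approx}). Its two-color case implies both the $17$-approximation and the $33$-approximation of~\cite[Theorems~2 and~3]{CCDNN25}. The proof is the same for every number of colors.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Given a clustering of $n$ points with any number of colors in any proportions, a $5$-close fair clustering can be computed deterministically in $O(n)$ time.
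\end{restatable}

To our knowledge, no factor independent of the number of colors was known before. We also shorten the hardness proof (Appendix~\ref{sec:hard}). The reduction is that of~\cite{CCDNN25}, where the ratios $2:1$ and $p:1$ with $p\ge3$ are analyzed separately and fractional ratios are treated in remarks. We analyze all of them together.

\begin{restatable}{theorem}{thmhard}\label{thm:hard}
Fix coprime integers $p>q\ge1$. Given a clustering $\cD$ of blue and red points in the ratio $p:q$ and an integer $\tau$, it is \texttt{NP}-complete to decide whether some fair clustering is within distance $\tau$ of $\cD$.
\end{restatable}

\paragraph{Fair Consensus Clustering.}
The reduction of~\cite{CCDNN25} from consensus adds $2$ to the approximation factor. It is already short, and we repeat it in Appendix~\ref{sec:consensus}. It gives the following theorem, which implies~\cite[Theorems~4--6]{CCDNN25}.

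\begin{restatable}{theorem}{thmconsensus}\label{thm:consensus}
Let $1\le\ell\le\infty$. Given $m$ clusterings of $n$ colored points, a $7$-approximate $\ell$-mean fair consensus clustering can be computed in $O(m^2n)$ time. For two colors of equal size, the factor is $3$.
\end{restatable}

Table~\ref{tab:results} compares the guarantees. The only results we use without proof are linear-time selection and the strong \texttt{NP}-completeness of $3$-Partition.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l||c|c|c|c|}
\hline
Problem & Source & $1:1$ & $p:1$ & $p:q$ & $k$ colors\\
\hline\hline
Closest Fair & \cite{CCDNN25,CCDN26a} & optimal & $17$ & $33$ & $O(k^{3.81})$\\
 & this paper & optimal & $5$ & $5$ & $5$\\
\hline
Fair Consensus & \cite{CCDNN25,CCDN26a} & $3$ & $19$ & $35$ & $O(k^{3.81})$\\
 & this paper & $3$ & $7$ & $7$ & $7$\\
\hline
\end{tabular}
\caption{Approximation factors. The consensus rows are for general $\ell$. For $\ell=1$, a slower reduction~\cite{CCDN26b} adds $1.92$ instead of $2$ to the closest fair factor.}
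\label{tab:results}
\end{table}

\section{Preliminaries}

\paragraph{Notations.}
Let $V$ be a set of $n$ points, each having one of $k$ colors, all of which occur. For $S\subseteq V$, let $c_j(S)$ be the number of points of color $j$ in $S$, and put $\pi_j=c_j(V)/n$. A clustering $\cD$ is a partition of $V$ into nonempty clusters, and $\cD(v)$ is the cluster containing $v$. We write $z^+=\max(z,0)$, and $\sd$ for symmetric difference. Points, colors and clusters are labeled by integers in $\{1,\dots,n\}$. Arithmetic has unit cost, including the $\ell$-th powers needed to evaluate the consensus objective.

\paragraph{Distance between clusterings.}
The number of unordered pairs of points that share a cluster in exactly one of $\cD$ and $\cF$ is denoted $\dist(\cD,\cF)$. Thus $2\dist(\cD,\cF)$ is the size of the symmetric difference of $\bigcup_{D\in\cD}D\times D$ and $\bigcup_{F\in\cF}F\times F$, and so $\dist$ is a metric. Counting this symmetric difference by first coordinate, or by inclusion--exclusion, gives
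\begin{align}
2\dist(\cD,\cF)&=\sum_{v\in V}|\cD(v)\sd\cF(v)|,\label{eq:points}\\
2\dist(\cD,\cF)&=\sum_{D\in\cD}|D|^2+\sum_{F\in\cF}|F|^2-2\sum_{D\in\cD}\sum_{F\in\cF}|D\cap F|^2.\label{eq:squares}
\end{align}
Both are standard; the second is the usual formula for the Mirkin metric (see~\cite{Mei07}). For a fixed input $\cD$, we also write~\eqref{eq:squares} as
\begin{equation}\label{eq:gain}
2\dist(\cD,\cF)=\sum_{D\in\cD}|D|^2-\sum_{F\in\cF}\gain(F),
\qquad \gain(F)=2\sum_{D\in\cD}|D\cap F|^2-|F|^2 .
\end{equation}

\paragraph{Fair clustering.}
A set $S\subseteq V$ is \emph{fair} if $c_j(S)=\pi_j|S|$ for all $j$, and a clustering is fair if all its clusters are. Put
\[
s=n/\gcd(c_1(V),\dots,c_k(V)).
\]
For an integer $f$, the numbers $\pi_1f,\dots,\pi_kf$ are all integers exactly when $s$ divides $f$. Hence $s$ divides the size of every fair set, including $V$. For two colors in the irreducible ratio $p:q$, we have $s=p+q$.

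\begin{definition}[Closest Fair Clustering]
A fair clustering $\cF$ is \emph{$\alpha$-close} to $\cD$ if $\dist(\cD,\cF)\le\alpha\dist(\cD,\cF^*)$ for every fair clustering $\cF^*$. It is \emph{closest} if it is $1$-close.
\end{definition}

\begin{definition}[Fair Consensus Clustering]
Given clusterings $\cD_1,\dots,\cD_m$ of $V$, an \emph{$\ell$-mean fair consensus clustering} is a fair clustering $\cF$ that minimizes the $\ell$-norm of the vector $(\dist(\cD_i,\cF))_{i=1}^m$.
\end{definition}

\section{Technical Overview}

\paragraph{Optimal Fair Clustering for Two Equal Groups.}
By~\eqref{eq:gain}, minimizing the distance is the same as maximizing the total gain. As in~\cite{CCDNN25}, we keep a largest fair subset of each input cluster. Expanding one square shows that these subsets already collect all the gain available, so the other points can be paired off arbitrarily.

\paragraph{Constant Approximation for Closest Fair Clustering.}
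The size of a fair set determines all its color counts. We therefore choose just one number for each input cluster $D$, namely the size of the fair cluster that replaces it. These sizes must be multiples of $s$ that add up to $n$. By~\eqref{eq:points}, we can afford to spend $O(|D|\cdot|D\sd X|)$ on $D$, where $X$ is the nonempty fair set nearest to $D$.

The difficulty is that rounding each size in its cheaper direction need not preserve the total, while the other direction can be far too expensive. If $D$ is one point short of a fair set of size $s$, our budget is of order $s$, but rounding down dissolves $D$ at a cost of up to order $s^2$. \emph{Unbiased} rounding removes the difficulty. It dissolves this $D$ only with probability $1/s$, and in general its expected cost is within the budget (Lemma~\ref{lem:round}). It also preserves the total in expectation. Since the costs add up over clusters, a greedy choice preserves the total exactly and costs no more.

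Unbiased rounding with a prescribed total is classical in sampling~\cite{Mad49} and in apportionment~\cite{Gri04}. Charging the optimum cluster by cluster, and ranking clusters by the difference between the costs of two options, both appear in~\cite{CCDNN25}. What is new here is to round the cluster sizes instead of the individual color counts, and to compare the greedy choice with unbiased rounding. No structural information about an optimal clustering is then needed.

\paragraph{Hardness.}
In the instance built from $3$-Partition, we share the gain of each fair cluster among its red points. A point's share is at most a piecewise linear function of the size of its cluster. All the shares can be maximal at once exactly when a $3$-partition exists.

\section{Conclusion}

Rounding cluster sizes gives a linear-time $5$-approximation for closest fair clustering, whatever the number and proportions of the groups. It can be used in any reduction that calls a closest fair clustering algorithm as a black box, such as those for fair correlation clustering~\cite{CCDN26a,Cha26}. We do not know whether the factor $5$ is tight for this algorithm. Overlapping groups remain outside our method, because the refilling step treats the colors independently.

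\appendix

\paragraph{Organization of Appendix.}
Appendix~\ref{sec:equal} treats two equal groups. Appendix~\ref{sec:approx} proves the main result and depends only on the preliminaries. Appendix~\ref{sec:consensus} derives the consensus guarantees, and Appendix~\ref{sec:hard} proves hardness.

\section{Optimal Fair Clustering for Two Equal Groups}\label{sec:equal}

\thmequal*

\subsection{Details of the Algorithm}

Let $u(S)=2\min(c_1(S),c_2(S))$ be the size of a largest fair subset of $S$. From each input cluster $D$ with $u(D)>0$, output a fair subset of size $u(D)$ as a cluster. Equally many red and blue points remain. Match them arbitrarily, and output each red--blue pair as a cluster. The result is fair and is computed in $O(n)$ time.

\subsection{Analysis of the Algorithm}

\begin{lemma}\label{lem:equal}
If there are two colors of equal size, every fair set $F$ satisfies $\gain(F)\le\sum_{D\in\cD}u(D\cap F)^2$.
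\end{lemma}

\begin{proof}
Write $|D\cap F|=u_D+e_D$, where $u_D=u(D\cap F)$ and $e_D=|c_1(D\cap F)-c_2(D\cap F)|$. Let $M=\sum_De_D$. The signed differences $c_1(D\cap F)-c_2(D\cap F)$ sum to zero, so $M\ge2e_D$ for every $D$. Therefore
\begin{align*}
|F|^2=\Bigl(\sum_Du_D+M\Bigr)^2
&\ge\sum_D\bigl(u_D^2+2Mu_D+Me_D\bigr)\\
&\ge\sum_D\bigl(u_D^2+4e_Du_D+2e_D^2\bigr)
=\sum_D\bigl(2|D\cap F|^2-u_D^2\bigr).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Let $\cF$ be any fair clustering. A disjoint union of fair sets is fair, so $\sum_{F\in\cF}u(D\cap F)\le u(D)$ for each $D$. By Lemma~\ref{lem:equal},
\[
\sum_{F\in\cF}\gain(F)\le\sum_{D\in\cD}\sum_{F\in\cF}u(D\cap F)^2\le\sum_{D\in\cD}u(D)^2 .
\]
The algorithm attains this bound. The subset kept from $D$ has gain $u(D)^2$. The rest of $D$ is monochromatic, so each matched pair meets two input clusters and has gain $0$. By~\eqref{eq:gain}, the output is a closest fair clustering.
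\end{proof}

\section{Constant Approximation for Closest Fair Clustering}\label{sec:approx}

\thmmain*

\subsection{Details of the Algorithm}

For an input cluster $D\in\cD$ and a multiple $f\ge0$ of $s$, define
\[
a_D(f)=\sum_{j=1}^k\bigl(c_j(D)-\pi_jf\bigr)^+,
\qquad
g_D(f)=f^2-|D|^2+4|D|\,a_D(f).
\]
Here $a_D(f)$ counts the points of $D$ that do not fit into a fair set of size $f$, and $g_D(f)$ is the amount we charge for giving $D$ that size. Write
\[
|D|=L_D+\theta_Ds,\qquad\text{where } L_D=s\lfloor|D|/s\rfloor\text{ and }0\le\theta_D<1 .
\]
Then $t=\sum_D\theta_D=(n-\sum_DL_D)/s$ is an integer with $0\le t<|\cD|$. The algorithm is as follows.

\begin{enumerate}
\item \textbf{Round.} Set $f_D=L_D+s$ for the $t$ clusters with the smallest values of $w_D=g_D(L_D+s)-g_D(L_D)$, breaking ties arbitrarily. Set $f_D=L_D$ for the others.
\item \textbf{Refill.} For each $D$, open a bin $F_D$ with $\pi_jf_D$ slots of each color $j$, and put into it as many points of $D$ as fit. Put the remaining points into arbitrary vacant slots of their own color. Output the set $\cF$ of nonempty bins.
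\end{enumerate}

We have $\sum_Df_D=\sum_DL_D+ts=n$, so there are exactly $\pi_jn=c_j(V)$ slots of color $j$. Hence every point is placed, every slot is filled, and $\cF$ is a fair clustering.

\paragraph{Runtime analysis.}
The counts $c_j(V)$ and the number $s$ are found in $O(n)$ time. Only the colors present in $D$ contribute to $a_D$, so $w_D$ takes $O(|D|)$ time. The $t$ smallest entries of a list can be selected deterministically in linear time~\cite{BFPRT73}. A bin with $f_D>0$ has $f_D\ge s\ge k$ slots, so all bins can be opened and filled in $O(n)$ time, using one list of leftover points per color.

\subsection{Approximation Guarantee}

We first check that the charges pay for the output.

\begin{lemma}\label{lem:refill}
The output satisfies $2\dist(\cD,\cF)\le\sum_{D\in\cD}g_D(f_D)$.
\end{lemma}

\begin{proof}
The bin $F_D$ keeps $|D|-a_D(f_D)$ points of $D$, so $|D\cap F_D|^2\ge|D|^2-2|D|\,a_D(f_D)$. Dropping all other intersections from~\eqref{eq:squares} gives
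\[
2\dist(\cD,\cF)\le\sum_D\bigl(|D|^2+f_D^2-2|D\cap F_D|^2\bigr)\le\sum_Dg_D(f_D).\qedhere
\]
\end{proof}

For the analysis only, let $Z_D$ be the random variable that equals $L_D+s$ with probability $\theta_D$ and $L_D$ otherwise. Then $\E Z_D=|D|$.

\begin{lemma}\label{lem:round}
For every $D\in\cD$ and every nonempty fair set $X\subseteq V$,
\[
\E\,g_D(Z_D)\le5\,|D|\cdot|D\sd X|.
\]
\end{lemma}

\begin{proof}
Write $d=|D|$, $x=|X|$, $L=L_D$, $Z=Z_D$ and $\delta=|D\sd X|$, and note that $|d-x|\le\delta$. As $x$ is a positive multiple of $s$, either $x\ge L+s$ or $s\le x\le L$.

For every color $j$ we have $c_j(D)\le c_j(D\setminus X)+\pi_jx$, because $X$ is fair. Subtracting $\pi_jZ$, taking positive parts and summing over $j$ gives
\[
a_D(Z)\le|D\setminus X|+(x-Z)^+ .
\]
The variable $x-Z$ is always nonnegative or always nonpositive, so $\E(x-Z)^+=(x-d)^+\le|X\setminus D|$. Hence $\E\,a_D(Z)\le\delta$.

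Next, the variance of $Z$ satisfies
\[
\E Z^2-d^2=(d-L)(L+s-d)\le d\delta .
\]
Indeed, if $x\ge L+s$, the first factor is at most $d$ and the second is at most $x-d\le\delta$. If $s\le x\le L$, the first is at most $d-x\le\delta$ and the second is at most $s\le d$. Altogether, $\E\,g_D(Z)\le d\delta+4d\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y_D=1$ if the algorithm rounds $D$ up, and $y_D=0$ otherwise. Choose $\lambda$ such that $w_D\le\lambda$ whenever $y_D=1$ and $w_D\ge\lambda$ whenever $y_D=0$. Since $\sum_Dy_D=t=\sum_D\theta_D$,
\begin{equation}\label{eq:greedy}
\sum_D\bigl(g_D(f_D)-\E\,g_D(Z_D)\bigr)
=\sum_D(y_D-\theta_D)w_D
=\sum_D(y_D-\theta_D)(w_D-\lambda)\le0,
\end{equation}
as no term of the last sum is positive.

Now let $\cF^*$ be any fair clustering. Averaging Lemma~\ref{lem:round} over the choices $X=\cF^*(v)$ with $v\in D$ gives $\E\,g_D(Z_D)\le5\sum_{v\in D}|D\sd\cF^*(v)|$. Together with Lemma~\ref{lem:refill}, \eqref{eq:greedy} and~\eqref{eq:points}, this yields
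\[
2\dist(\cD,\cF)\le\sum_D\E\,g_D(Z_D)\le5\sum_{v\in V}|\cD(v)\sd\cF^*(v)|=10\dist(\cD,\cF^*).\qedhere
\]
\end{proof}

\section{Approximating Fair Consensus Clustering}\label{sec:consensus}

The argument in this section is from~\cite{CCDNN25}. We only compute the distances faster.

\thmconsensus*

\begin{proof}
For each input $\cD_i$, compute an $\alpha$-close fair clustering $\cF_i$. Here $\alpha=5$ by Theorem~\ref{thm:main}, or $\alpha=1$ for two equal colors by Theorem~\ref{thm:equal}. Return the $\cF_i$ with the smallest objective value. Each of the $m^2$ distances takes $O(n)$ time by~\eqref{eq:squares}, since a radix sort of the points by their two cluster labels lists all nonempty intersections.

Let $\cF^*$ be an optimal fair consensus, and let $\cD_i$ be an input nearest to it. For every $j$,
\[
\dist(\cD_j,\cF_i)\le\dist(\cD_j,\cF^*)+\dist(\cF^*,\cD_i)+\dist(\cD_i,\cF_i)\le(2+\alpha)\dist(\cD_j,\cF^*).
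\]
Taking $\ell$-norms shows that $\cF_i$, and hence the returned clustering, is a $(2+\alpha)$-approximation.
\end{proof}

\section{Hardness of Closest Fair Clustering}\label{sec:hard}

\thmhard*

An instance of \emph{$3$-Partition} consists of positive integers $T,x_1,\dots,x_{3N}$ with $T/4<x_j<T/2$ and $\sum_jx_j=NT$. The question is whether the $x_j$ can be split into $N$ groups of sum $T$, which are then necessarily triples. This problem is \texttt{NP}-complete even when the numbers are written in unary~\cite{GJ79}.

\paragraph{Reduction from $3$-Partition.}
Following~\cite{CCDNN25}, let $\cD$ consist of blue clusters $B_1,\dots,B_N$ of size $pT$ and red clusters $R_1,\dots,R_{3N}$ with $|R_j|=qx_j$. To set the threshold, define for $h\ge0$
\[
\varphi_j(h)=2p^2\min(h,T)+2q^2\min(h,x_j)-(p+q)^2h .
\]
On the intervals $[0,x_j]$, $[x_j,T]$ and $[T,\infty)$, its slopes are $(p-q)^2>0$, $2p^2-(p+q)^2$ and $-(p+q)^2<0$. The middle slope is nonzero because $\sqrt2$ is irrational. So $\varphi_j$ has a unique maximizer $h_j$. If the middle slope is positive, then $h_j=T$ for all $j$; otherwise $h_j=x_j$ for all $j$. Put
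\[
G=\sum_jx_j\varphi_j(h_j),\qquad
\tau=\Bigl\lfloor\tfrac12\Bigl(\sum_{D\in\cD}|D|^2-G\Bigr)\Bigr\rfloor .
\]

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The problem is clearly in \texttt{NP}, and the reduction takes polynomial time. By~\eqref{eq:gain}, it suffices to show that a fair clustering of total gain at least $G$ exists if and only if a $3$-partition does.

A fair cluster $F$ has $ph$ blue and $qh$ red points for some $h>0$, and
\begin{equation}\label{eq:caps}
|B_i\cap F|\le p\min(h,T),\qquad |R_j\cap F|\le q\min(h,x_j).
\end{equation}
Apply~\eqref{eq:caps} to one factor of each squared intersection in $\gain(F)$. Since $\sum_i|B_i\cap F|=ph$ and $\sum_j|R_j\cap F|=qh$, we get
\begin{align*}
\gain(F)&\le2p^2h\min(h,T)+2q\sum_j|R_j\cap F|\min(h,x_j)-(p+q)^2h^2\\
&=\frac1q\sum_j|R_j\cap F|\,\varphi_j(h)\;\le\;\frac1q\sum_j|R_j\cap F|\,\varphi_j(h_j).
\end{align*}
Summing over $F$ shows that every fair clustering has total gain at most $G$. Equality holds exactly when each of its clusters $F$ satisfies two conditions: \eqref{eq:caps} is tight for every input cluster that meets $F$, and $h=h_j$ for every $R_j$ that meets $F$.

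Suppose equality holds. Each $F$ meets some $R_j$, and $x_j\le h\le T$ for every such $j$. Tightness in~\eqref{eq:caps} then says that $F$ contains every $R_j$ it meets, and that all its blue points lie in a single $B_i$. Put $x_j$ in group $i$ if the cluster containing $R_j$ takes its blue points from $B_i$. The clusters that meet $B_i$ have $pT$ blue points in total, hence $qT$ red points. So every group has sum $T$.

Conversely, suppose a $3$-partition is given. If $h_j=T$ for all $j$, merge each $B_i$ with the red clusters of the $i$-th group. If $h_j=x_j$ for all $j$, split each $B_i$ into pieces of sizes $px_j$, one for each $x_j$ in the $i$-th group, and merge each piece with its $R_j$. In either case the clustering is fair and satisfies both equality conditions, so its total gain is $G$.
\end{proof}

\end{document}
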